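# Experiment First, Simulate Once: Ordering the Fidelities in Bayesian Optimization with Matérn Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

When an unknown function can be probed both by real experiments and by biased simulators, in what order should the two be used? The usual answers are to simulate first or to alternate throughout. We study this question for cost-sensitive cumulative regret under a known Gaussian process prior.

For every linear model of coregionalization with Matérn components on the torus, we show that one block of simulation suffices if it comes after a pilot study on the real system. This holds for any fixed number of simulators, with arbitrary noise levels and arbitrary costs up to that of an experiment. The resulting policy matches the high-probability regret of every adaptive policy, up to polylogarithmic factors in the regret and in the failure probability.

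Simulating first can be polynomially worse. We find its exact regret exponent for a target of smoothness $1<\nu<2$ and one deterministic, fixed-cost simulator with a smoother additive bias. In dimension $d\ge\nu/(\nu-1)$ the exponent is $1/2$, as if there were no simulator, whereas the pilot-first exponent is smaller and independent of $d$. Finally, for general Gaussian priors on finite domains, no bounded number of simulation blocks suffices.

## 1 Introduction

An engineer tuning a physical system usually has a few noisy experiments and one or more imperfect simulators. Multi-fidelity optimization asks how to combine them. Its standard intuition is that cheap sources should locate the promising regions, so that experiments can be spent there.

Song, Chen and Yue (2019) formulated this problem for jointly Gaussian fidelities, with a regret that charges for simulation. Their algorithm, MF-MI-Greedy, works in episodes that each consist of some simulation followed by one experiment. It may therefore return to the simulators as many times as there are experiments. This is demanding when simulation and experiment happen in different places or on different schedules. The common shortcut is to finish all simulation before the first experiment. Their analysis does not say whether alternation is needed, or what the shortcut costs.

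For Matérn coregionalization models we show that the reverse order is near-optimal. The reason is a coincidence of scales. With a regret allowance $V$, experiments alone confine the maximizer to a few cells of width about $V^{-1/\nu}$. Below this width, the experiments that the allowance can pay for are too noisy to add much to the prior. All useful experiments can therefore be placed without help from a simulator. The simulators can work at much finer scales, but they may need the experiments to tell them where.

Our contributions are the following.

- We propose Pilot-Sim, which runs a pilot on the target, simulates in one block, and commits to a point (§4). For a given allowance $V$, the pilot does not depend on the simulators' coefficients, costs or noise levels.
- For Matérn coregionalization models on the torus, we prove that Pilot-Sim matches the high-probability regret of every policy, up to polylogarithmic factors in regret and failure probability. Logarithmically many blocks suffice to match the optimal expected regret up to polylogarithmic factors (§5.2).
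- We find the exact regret exponent of simulating first, for $1<\nu<2$ and one deterministic, fixed-cost simulator with a smoother additive bias (§5.3).
- For budget $\Lambda$, we construct Gaussian priors on finite domains for which regret $\Lambda^{o(1)}$ is attainable, while $o(\log\Lambda/\log\log\Lambda)$ blocks force regret $\Lambda^{1-o(1)}$ (§5.4).

## 2 Background and Related Work

### 2.1 Background on Gaussian Processes

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$, with sup-norm distance $|x-y|$ and closed balls $B(x,r)$. We identify functions on $\mathcal X$ with periodic functions on $\mathbb R^d$.

A centered stationary Gaussian process (GP) has *smoothness* $s>0$ if the Fourier coefficients of its covariance lie between two positive multiples of $(1+|k|)^{-2s-d}$, for $k\in\mathbb Z^d$. The periodized Matérn kernel with parameter $s$ is the main example. The Cameron–Martin norm of such a process is equivalent to the Sobolev norm of order $s+d/2$.

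We use two standard facts about a centered GP $g$ (Bogachev, 1998).

1. If $\xi$ has Cameron–Martin norm $t$, then the law of $g+\xi$ has density $e^{Z-t^2/2}$ with respect to the law of $g$, where $Z\sim\mathcal N(0,t^2)$.
2. If a linear map $T$ from $\mathbb R^n$ to the Cameron–Martin space has norm at most one, then $g$ has the law of $g'+T\xi$. Here $\xi$ is standard Gaussian and $g'$ is an independent GP.

### 2.2 Bayesian Optimization via Gaussian Processes

**Single-fidelity optimization.** Srinivas et al. (2010) bound regret through information gain. Scarlett (2018) proves nearly matching square-root bounds for smooth one-dimensional priors, and Wang, Tan and Scarlett (2022) do so for Brownian motion. Our lower bounds follow their strategy of reducing a Bayesian problem to a two-point test. The small size of the near-optimal set is also exploited by Grill, Valko and Munos (2018), by Iwazaki (2025), and in the preprint *Posterior-Width UCB* (2026).

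**Multi-fidelity optimization.** The linear model of coregionalization (Álvarez et al., 2012) contains the autoregressive model of Kennedy and O'Hagan (2000) and the additive model of Song et al. (2019). Regret upper bounds are given by Kandasamy et al. (2016), Song et al. (2019) and Lu et al. (2026). Fiegel, Gabillon and Valko (2020) give upper and lower bounds on simple regret when bias is bounded in terms of cost. We are not aware of earlier regret bounds that compare orders of the fidelities. The closest idea in spirit is trust-region model management (Alexandrov et al., 1998), which repeatedly optimizes a cheap model that is made to agree locally with the expensive one.

**Techniques.** Limited adaptivity is studied for bandits by Perchet et al. (2016). Our estimator telescopes over scales, as in multilevel Monte Carlo (Giles, 2008), and our pilot uses barycentric spanners (Awerbuch and Kleinberg, 2008). Lemma 11 is an isolation argument in the style of Beier and Vöcking (2006). Lemma 13 uses the principle that instability under resampling produces near-ties (Chatterjee, 2014). Theorem 8 adapts pointer chasing (Nisan and Wigderson, 1993).

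## 3 Problem Statement

**Payoff function and simulators.** Let $g_1,\dots,g_J$ be independent GPs with smoothness $s_1,\dots,s_J$. The fidelities are
$$f_\ell=\sum_{j=1}^J a_{\ell j}\,g_j,\qquad \ell=1,\dots,m,$$
with known coefficient rows $a_\ell$ and $a_m\ne0$. The *target* is $f=f_m$, and the other fidelities are *simulators*. The target has smoothness $\nu=\min\{s_j:a_{mj}\neq0\}$, and we put $\bar\nu=\min(\nu,2)$.

Let $x^*$ be a measurably chosen maximizer of $f$. Write $\operatorname{gap}(x)=f(x^*)-f(x)$ and $S(\varepsilon)=\{x:\operatorname{gap}(x)\le\varepsilon\}$.

**Actions and costs.** A target query at $x$ costs $1$ and returns $f(x)$ plus $\mathcal N(0,1)$ noise. A query to simulator $\ell$ costs $\lambda_\ell\in(0,1]$ and returns $f_\ell(x)$ plus $\mathcal N(0,\sigma_\ell^2)$ noise, where $\sigma_\ell=0$ is allowed. All noises are independent. Put $\kappa_\ell=\lambda_\ell\sigma_\ell^2$.

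**Policy.** A policy chooses queries adaptively, possibly at random, with total cost at most $\Lambda$. A *simulation block* is a maximal run of consecutive simulator queries. A policy is *simulate-first* if all its simulator queries precede all its target queries. Policies may be fully adaptive within each block.

**Objective.** If a policy queries the target at $x_1,\dots,x_N$, its regret is
$$R=\sum_{t=1}^N\operatorname{gap}(x_t)+(\Lambda-N).$$
Song et al. (2019) charge $f(x^*)$, assumed nonnegative, for each unit of budget not spent on the target. We charge $1$, since a centered GP can have a negative maximum. Probabilities and expectations include the draw from the prior.

**Conventions.** Let $L=\log\Lambda$ and $h_0=\Lambda^{-2/\min(\nu,1)}$, and let $p=\lceil\max(2,s_1,\dots,s_J)\rceil$. Positive constants $C,c$ may change from line to line. They depend only on $d$, $m$, the latent kernels and $a_m$, and we assume $\Lambda\ge C$. In particular, they do not depend on the simulators' coefficients, costs or noise levels, which may vary with $\Lambda$.

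## 4 The Pilot-Sim Framework

The algorithm takes a regret allowance $V\in[1,\sqrt\Lambda]$. It estimates the target one spatial scale at a time, and a finite Gaussian model decides how to weight the sources at each scale.

**A model for one scale.** For $w\in(0,1]$, let $G_j\sim\mathcal N(0,w^{2s_j})$ be independent, and let $F_\ell=a_\ell\cdot G$. Let $Y_\ell$ be $F_\ell$ plus independent centered Gaussian noise of variance
$$v_\ell=\kappa_\ell/V\quad(\ell<m),\qquad v_m=w^{\bar\nu}/V.$$
These are the variances that regret $V$ buys at distance $w$ from the maximizer. Define
$$\Sigma(w,V)=\operatorname{Var}(F_m\mid Y_1,\dots,Y_m).$$

If $w^\nu>1/V$, let $\sum_\ell c_\ell(w)Y_\ell$ be the best linear predictor of $F_m$. If $w^\nu\le1/V$, let it be the best linear predictor with $c_m(w)=0$. Thus fine scales use no target data.

**Cells.** The *dyadic* numbers are $1,\frac12,\frac14,\dots$. For dyadic $w$, a *$w$-cell* $Q$ is a cube of the standard partition into cubes of side $w$. Let $3Q$ be the concentric cube of side $3w$. The *stencil* of $Q$ is the equally spaced tensor grid of $(p+1)^d$ points in $3Q$, and $P_Q$ denotes polynomial interpolation on it.

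To *measure* $Q$ on a source is to query each stencil point repeatedly and record the empirical means $\bar y_\ell$. We use $\lceil V/w^{\bar\nu}\rceil$ repetitions on the target and $\lceil V/\lambda_\ell\rceil$ on simulator $\ell$, or just one if $\sigma_\ell=0$.

The algorithm keeps an active set $A$ and an accuracy $\Delta$. Let $h(\Delta)$ be the largest dyadic $h$ with $h^\nu<\Delta$. To *prune* with an estimate $\hat f$ is to delete from $A$ every $x$ with $\hat f(x)<\max_A\hat f-L^2\Delta$, and then to halve $\Delta$.

> **Algorithm 1: Pilot-Sim($V$)**
>
> 1. Let $A$ be a regular grid with spacing in $[h_0/2,h_0]$, and let $\Delta=1$.
> 2. *(Pilot)* While $\Delta\ge1/V$: query the target $\Delta^{-2}$ times at each anchor, extend the empirical means to $A$, and prune.
> 3. *(Pilot)* Measure on the target every $w$-cell that meets $A$ and has $(2w)^\nu>1/V$.
> 4. *(Simulation)* While $\Delta\ge V/\Lambda$:
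>    - Let $r$ be the smallest dyadic number with $r\ge\operatorname{diam}A$ and $r^{\bar\nu}\ge\Delta$.
>    - If some dyadic $w>h(\Delta)$ has $\Sigma(w,V)\ge\Delta^2\max(1,w/r)^2$, *stall* at the pair $(\Delta,\min(r,w))$ and go to line 5.
>    - Measure on all simulators every $w$-cell that meets $A$ and has $w\ge h(\Delta)$. Prune with the estimate (1).
> 5. *(Commit)* Spend the remaining budget on the target at one point of $A$.

The algorithm halts if it cannot afford its next query.

**Pilot phase.** In each $h(\Delta)$-cell that meets $A$, map the active points to their vectors of monomials of degree at most $p$. Among these vectors choose a basis of their span with maximal volume. The corresponding points are the *anchors*. By Cramer's rule, the vector of every active point in the cell is a combination of the basis with coefficients in $[-1,1]$. We extend the empirical means using the same coefficients.

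**Simulation phase.** Fix $x_0\in A$, and represent $A$ in $\mathbb R^d$ within distance $r$ of $x_0$. For $x\in A$, let $Q_w(x)$ be the $w$-cell containing $x_0$ if $w\ge r$, and the one containing $x$ otherwise. Then $x\in3Q_w(x)$. Put
$$T_w=P_{Q_{w/2}(x)}-P_{Q_w(x)},$$
omitting the second term when $w=1$. The estimate is
$$\hat f(x)=\sum_{w>h(\Delta)}\ \sum_{\ell=1}^m c_\ell(w)\,(T_w\bar y_\ell)(x),\tag{1}$$
where $w$ is dyadic. Since $A$ only shrinks, all target data in (1) were collected in line 3.

## 5 Theoretical Analysis

We first identify the comparisons that no policy can afford, and then state the main results. All proofs are in the Appendix.

### 5.1 Hard Comparisons

**Definition 1 (Hard pair).** A pair $(\Delta,r)$ with $0<r\le1$ is *$V$-hard* if
$$V/\Lambda\le\Delta\le\min(r^{\bar\nu},1/V)\qquad\text{and}\qquad\Sigma(w,V)\ge(\Delta w/r)^2\ \text{ for some }w\in[r,1].$$

Informally, regret $V$ does not suffice to rank two points that are $r$ apart and differ by $\Delta$ in value.

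**Proposition 2.** *Pilot-Sim($V$) can stall only at dyadic $V$-hard pairs. There is an event $\mathcal G$ of probability at least $1-\Lambda^{-5}$ with the following properties.*

1. *On $\mathcal G$, lines 2–4 incur regret at most $L^CV$.*
2. *On $\mathcal G$, line 5 incurs regret at most $L^CV$ if there is no stall, and at most $L^C\Lambda\Delta$ after a stall at $(\Delta,r)$.*
3. *For each pair, $\mathbb P(\mathcal G,\text{ stall at }(\Delta,r))\le L^C\Delta/r^{\bar\nu}$.*

**Proposition 3.** *Let $(\Delta,r)$ be $V$-hard. Every policy, with any number of blocks, satisfies the following.*

*(a) If $\nu>1$ and $\Delta=r^{\bar\nu}$, then $\mathbb P(R\ge L^{-C}V)\ge c$.*

*(b) If $\nu<2$, then $\mathbb P(R\ge L^{-C}V)\ge L^{-C}\Delta/r^\nu$.*

### 5.2 Regret Analysis

**Theorem 4 (One block suffices).** *In the model of §3 there are constants $C_0,C,c$ with the following property. Suppose that some policy satisfies $\mathbb P(R\ge U)\le\delta$, where $U\ge1$. Let $V=\min(L^{C_0}U,\sqrt\Lambda)$.*

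*(a) If $\nu<2$, then Pilot-Sim($V$) has $R\le L^CU$ with probability at least $1-L^C\delta-\Lambda^{-5}$.*

*(b) If $\nu\ge2$ and $\delta<c$, then Pilot-Sim($V$) has $\mathbb E R\le L^CU$. In this case a simulate-first policy attains the same bound.*

Part (a) is informative when $\delta$ is below an inverse power of $\log\Lambda$, which includes polynomially small failure probabilities. Since the algorithm knows when it stalls, it can be restarted with a larger allowance. This controls expected regret.

**Corollary 5.** *In the model of §3, let $R^*$ be the infimum of $\mathbb E R$ over all policies. If $\nu\ge2$, one simulation block achieves $\mathbb ER\le L^C(1+R^*)$. If $\nu<2$ and $1\le K\le L$, then $K$ blocks achieve*
$$\mathbb ER\le L^C\Lambda^{1/(2K+2)}(1+R^*).$$

### 5.3 The Price of Simulating First

**Definition 6 (Regret exponent).** A class of policies has *exponent* $\beta$ if two statements hold as $\Lambda\to\infty$. Some policy in the class has $R\le L^C\Lambda^\beta$ with probability $1-o(1)$. Every policy in the class has $R\ge L^{-C}\Lambda^\beta$ with probability at least $c$.

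**Theorem 7.** *Let $m=2$ and $f_1=f+b$, where $f$ and $b$ are independent GPs on the torus with smoothness $\nu\in(1,2)$ and $\mu>\nu$. Let the simulator be deterministic with a fixed cost $\lambda$, on which constants may depend. The class of all policies has exponent*
$$\rho=\frac{(\nu-1)(2\mu-\nu)}{(\nu-1)(2\mu-\nu)+\nu(\mu-1)}<\frac12,$$
*and Pilot-Sim attains it. The class of simulate-first policies has exponent*
$$\rho_{\rm sf}=\min\Big\{\frac12,\ \max\Big\{\rho,\ \frac{D}{D+\nu}\Big\}\Big\},\qquad D=d(\nu-1).$$

For a Matérn-3/2 target with Matérn-5/2 bias and $d\ge3$, the two exponents are $7/16$ and $1/2$. If $\nu\downarrow1$ with $\mu$ fixed and $d\ge\nu/(\nu-1)$, then $\rho\to0$ while $\rho_{\rm sf}=1/2$. No larger separation is possible, because the pilot alone achieves regret $L^C\sqrt\Lambda$.

The number $D$ counts candidates. Before any experiment the slope of the bias is unknown, and about $r^{-D}$ cells of width $r$ could contain the maximizer. A simulate-first policy has to explore them all. For $d=1$, the same number $\nu-1$ arises as the dimension of the regular Lagrangian points of Burgers' equation with fractional Brownian data (Sinai, 1992; Molchan, 2017). We do not use those results.

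### 5.4 General Gaussian Priors

Song et al. (2019) allow any jointly Gaussian prior. Theorem 4 does not extend to that generality.

**Theorem 8.** *Let $1\le K=o(L/\log L)$. There are centered Gaussian priors on finite domains, depending on $\Lambda$, with one deterministic simulator $f_1$ of cost $\Lambda^{-2}$ and with $f-f_1$ independent of $f_1$, such that:*

1. *some policy has $R\le\Lambda^{o(1)}$ with probability $1-o(1)$;*
2. *every policy with at most $K$ simulation blocks has $R\ge\Lambda^{1-o(1)}$ with probability $1-o(1)$.*

## 6 Conclusion

For Matérn coregionalization models on the torus, a pilot followed by one simulation block is near-optimal in the high-probability sense of Theorem 4. Simulating first can lose the whole benefit of a simulator, and general Gaussian priors can require many alternations.

The results assume a known prior and periodic boundary conditions, and they do not cover squared exponential kernels. The powers of $\log\Lambda$ depend on the dimension and have not been optimized. We also leave open the least number of blocks needed for near-optimal expected regret when $\nu<2$.

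## Appendix A. Proofs for §5

### A.1 Sample Paths

**Lemma 9 (Regularity).** *Let $g$ have smoothness $s\le p$. Let $g^{(i)}$ be its part with frequencies $2^{i-1}<|k|\le2^i$, or $|k|\le1$ when $i=0$. With probability at least $1-\Lambda^{-10}$, for all $i$, every derivative of $g^{(i)}$ of order $n\le p+1$ is bounded by $C\sqrt{L+i}\,2^{i(n-s)}$. On this event $\|g\|_\infty\le C\sqrt L$, and the following hold for all $h\ge h_0$.*

- **(R1)** *On each ball of radius $h$, $g$ is within $C\sqrt L\,h^s$ of a polynomial of degree at most $p$.*
- **(R2)** *If $|v|\le h$, then $|g(x+v)+g(x-v)-2g(x)|\le L^2h^{\min(s,2)}$.*
- **(R3)** *If $s>1$, then $|\nabla g|\le L$, and $|\nabla g(x)-\nabla g(y)|\le L^2h^{\min(s,2)-1}$ whenever $|x-y|\le h$.*

*Proof.* The variance of $g^{(i)}(x)$ is at most $C2^{-2is}$. By Bernstein's inequality, each differentiation multiplies the sup norm by at most $C2^i$. In particular, the sup norm is at most twice the maximum over a grid of $C2^{id}$ points. A Gaussian union bound gives the first claim.

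For the rest, split the sum over $i$ at $2^i=1/h$. Use Taylor's theorem on the low frequencies and the sup-norm bounds on the high ones. All sums are geometric, except that $s=2$ costs a further factor $CL$ in (R2) and (R3). ∎

Applying (R2) to $f$ and using $f(x-v)\le f(x^*)$ gives
$$\operatorname{gap}(x+v)\le2\operatorname{gap}(x)+L^2h^{\bar\nu}\qquad(|v|\le h).\tag{2}$$

**Lemma 10 (Shifts).**

*(a) Fix a smooth, compactly supported $\varphi$. Suppose $h\le1$ and the functions $\varphi_i=\varphi((\cdot-z_i)/h)$ have disjoint supports that embed in the torus. For a GP of smoothness $s$, the Cameron–Martin norm of $\sum_it_i\varphi_i$ is at most $Ch^{-s}\|t\|_2$.*

*(b) Let $g=(g_1,\dots,g_J)$, let $\xi$ have Cameron–Martin norm at most $C/L$, and let $0\le F\le1$. Then $\mathbb EF(g+\xi)\le3\,\mathbb EF(g)+e^{-cL^2}$.*

*Proof.* For integer $n$, the Sobolev norm of order $n$ in (a) is at most $Ch^{d/2-n}\|t\|_2$. Hölder's inequality on the Fourier side extends this to $n=s+d/2$. In (b), the density $e^{Z-t^2/2}$ is at most $3$ on $\{Z\le1\}$, and the shifted law gives $\{Z>1\}$ probability at most $e^{-cL^2}$. ∎

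**Lemma 11 (Near-maximizers).**

*(a) Let $\varepsilon\ge1/\Lambda$. With probability at least $1-\Lambda^{-9}$, for every dyadic $h$, the set $S(\varepsilon)$ meets at most $L^C(1+\varepsilon^{1/\nu}/h)^d$ of the $h$-cells.*

*(b) For $\varepsilon>0$ and $r\ge h_0$, $\mathbb P(\operatorname{diam}S(\varepsilon)\ge r)\le C\sqrt L\,\varepsilon/r^{\bar\nu}+\Lambda^{-9}$.*

*(c) For $\eta>0$, with probability at least $1-CL^{3/2}\eta-\Lambda^{-8}$,*
$$\operatorname{gap}(x)\ge\eta|x-x^*|^{\bar\nu}\quad\text{whenever }|x-x^*|\ge h_0.\tag{3}$$

*Proof.* First consider at most $\Lambda^C$ independent unit-variance Gaussians with arbitrary means. We claim that
$$\mathbb P(\text{at least }k+1\text{ are within }\varepsilon\text{ of the largest})\le(C\sqrt L\,\varepsilon)^k+\Lambda^{-10}.\tag{4}$$
We may assume $\varepsilon\le1$. Outside probability $\Lambda^{-10}$, no variable exceeds its mean by more than $C\sqrt L$. Condition on the $(k+1)$-th largest value $t$ and on the indices of the $k$ larger variables. These variables are then independent, each conditioned to exceed $t$. We need only consider the case where $t$ is at most $C\sqrt L$ above each of their means. The standard Gaussian hazard rate at $u$ is at most $1+\max(u,0)$. So each variable lies in $[t,t+\varepsilon]$ with conditional probability at most $C\sqrt L\varepsilon$, which proves (4).

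Call a family of $h$-cells, with $h\le1/2$, *separated* if no two of its cells are adjacent. Choose disjointly supported translates $\varphi_i$ of a scaled bump, with $\varphi_i=1$ on cell $i$. By Lemma 10(a) and §2.1, $f$ has the law of $f'+ch^\nu\sum_i\xi_i\varphi_i$. Given $f'$, the suprema of $f$ over the cells are independent Gaussians with standard deviation $ch^\nu$. Hence $S(\varepsilon)$ meets $k+1$ cells of the family with probability at most $(C\sqrt L\varepsilon/h^\nu)^k+\Lambda^{-10}$.

(a) Take the smallest dyadic $h'\le1/2$ for which $C\sqrt L\varepsilon/h'^\nu\le1/2$. If there is none, the claim is trivial. Split the $h'$-cells into $2^d$ separated families by the parity of their indices, and take $k=\lceil CL\rceil$. Then $S(\varepsilon)$ meets at most $CL$ of the $h'$-cells. Subdividing or merging them gives (a).

(b) Suppose $\nu<2$. Given two points at distance $t\ge r$, take the dyadic $h$ with $4h\le t<8h$. The residue classes of their cell indices modulo $\min(16,1/h)$ together form a separated family. There are at most $16^{2d}$ such families at each scale. Apply the bound with $k=1$ and sum over dyadic $h>r/8$.

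Suppose $\nu\ge2$. At two points at least $r$ apart, one of the $2d$ functions $\cos2\pi x_i$, $\sin2\pi x_i$ differs by at least $r$. For each such function $\varphi$, write $f=f'+t\varphi$, where $t$ is an independent Gaussian with bounded density. The function $M(t)=\max(f'+t\varphi)$ is convex and $1$-Lipschitz, so
$$\int\big[M(t+s)+M(t-s)-2M(t)\big]\,dt\le2s^2.$$
Take $s=4\varepsilon/r$. The integrand is nonnegative, and it is at least $sr-2\varepsilon=2\varepsilon$ when $\varphi$ varies by at least $r$ on $S(\varepsilon)$. This event therefore has probability at most $C\varepsilon/r^2$.

(c) Apply (b) with $r=2^ih_0$ and $\varepsilon=\eta(2r)^{\bar\nu}$, and sum over the $O(L)$ values of $i$. ∎

### A.2 Proof of Proposition 2

We analyze lines 2–4 without a budget limit. Halting early can only reduce their regret, apart from at most one unit of unspent budget.

Every dyadic $w>h(\Delta)$ has $w^{\bar\nu}\ge w^\nu\ge\Delta$. The stall condition therefore gives a $V$-hard pair.

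Let $\mathcal G$ be the event that:

- Lemma 9 holds for $f$ and for every latent process;
- Lemma 11(a) holds with $\varepsilon=4L^2\Delta$ for all dyadic $\Delta\ge1/(2\Lambda)$;
- every empirical mean is within $C\sqrt L$ standard deviations of the function value.

There are at most $\Lambda^C$ empirical means, so $\mathbb P(\mathcal G)\ge1-\Lambda^{-5}$. We work on $\mathcal G$.

**Fine scales do not need the target.** Let $\Sigma_0=\operatorname{Var}(F_m\mid Y_1,\dots,Y_{m-1})$, so that $\Sigma_0\le Cw^{2\nu}$. Conditioning further on $Y_m$ gives
$$\Sigma(w,V)=\frac{\Sigma_0}{1+\Sigma_0V/w^{\bar\nu}}.\tag{5}$$
If $w^\nu\le1/V$, the denominator is at most $C$. So at every scale the chosen predictor has mean squared error at most $C\Sigma(w,V)$. With $\beta=a_m-\sum_\ell c_\ell(w)a_\ell$, this says
$$\sum_j\beta_j^2w^{2s_j}+\sum_\ell c_\ell(w)^2v_\ell\le C\,\Sigma(w,V).\tag{6}$$

**Accuracy.** In line 2, (R1) and the bounded anchor coefficients give $|\hat f-f|\le C\sqrt L\Delta$ on $A$.

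In line 4, the sum $\sum_w(T_wf)(x)$ telescopes to the interpolant of $f$ on $Q_{h(\Delta)}(x)$. By (R1), this is within $C\sqrt L\Delta$ of $f(x)$. The error of (1) at scale $w$ is the value at $x$ of the polynomial
$$E_w=-\sum_j\beta_jT_wg_j+\sum_\ell c_\ell(w)\,T_w(\bar y_\ell-f_\ell).$$
For $w<1$, the operator $T_w$ annihilates polynomials of degree at most $p$, so (R1) gives $|T_wg_j|\le C\sqrt Lw^{s_j}$ on $3Q_w(x)$. For $w=1$, the bound on $\|g_j\|_\infty$ gives the same. Each empirical mean used at scale $w$ has error at most $C\sqrt{Lv_\ell}$. By (6),
$$|E_w|\le C\sqrt{L\,\Sigma(w,V)}\quad\text{on }3Q_w(x).$$

If $w\ge2r$, the polynomial $E_w$ is the same for all $x\in A$. Since its degree is bounded, its gradient on $3Q_w(x)$ is at most $C/w$ times its sup norm there. Thus, for every $w$, the error at scale $w$ oscillates over $A$ by at most
$$C\min(1,r/w)\sqrt{L\,\Sigma(w,V)}.$$
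In the absence of a stall this is at most $C\sqrt L\Delta$. Summing over scales, $\hat f-f$ oscillates over $A$ by at most $CL^{3/2}\Delta$.

It follows that pruning always keeps the best grid point, whose gap is at most $1/\Lambda$ by (2). Every survivor has gap at most $2L^2\Delta$ before $\Delta$ is halved. Since initially all gaps are at most $C\sqrt L$, we have throughout
$$A\subseteq S(4L^2\Delta).\tag{7}$$

**Regret.** By (7) and Lemma 11(a), each step involves at most $L^C$ cells.

- An anchor in line 2 costs regret at most $4L^2/\Delta\le4L^2V$.
- A stencil point in line 3 has gap at most $CL^2w^{\bar\nu}$, by (2) and (7). It costs at most $CL^2V$.
- A stencil point in line 4 costs at most $V+1$ on each simulator.

This proves item 1. Line 5 costs at most $4L^2\Lambda\Delta+1$, and $\Delta<V/\Lambda$ if there is no stall. This proves item 2.

For item 3, consider a stall at $(\Delta,r')$. If $(r'/2)^{\bar\nu}<\Delta$, the claimed bound exceeds one. Otherwise $\operatorname{diam}A>r'/2$, and (7) with Lemma 11(b) gives the bound. ∎

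### A.3 Proof of Proposition 3

Write the hard pair as $(\Delta_0,r_0)$, and let $w$ be as in Definition 1. Put $\gamma=\Delta_0/r_0$ and $\alpha=\gamma w$, so that $\alpha^2\le\Sigma(w,V)$.

**A perturbation that is hard to detect.** Let $\Omega$ be the covariance of $G$ given $Y$, and set $u=\Omega a_m/\Sigma(w,V)$. Cauchy–Schwarz gives $\alpha^2(a\cdot u)^2\le\operatorname{Var}(a\cdot G\mid Y)$ for every vector $a$. Consequently
$$a_m\cdot u=1,\qquad\alpha|u_j|\le w^{s_j},\qquad\alpha^2\le w^{\bar\nu}/V,\tag{8}$$
$$\alpha^2(a_\ell\cdot u)^2\le\kappa_\ell/V\qquad(\ell<m).\tag{9}$$
The first two relations in (8) imply $\alpha\le Cw^\nu$.

Let $\chi$ be smooth, supported in $(-\frac12,\frac12)^d$, and equal to a signed coordinate $\pm x_i$ on $[-\frac14,\frac14]^d$. For a center $z$, define the *tilt*
$$\psi(x)=\theta\alpha\,\chi((x-z)/w),\qquad\theta=L^{-C_2}.$$
It has slope $\theta\gamma$ near $z$, and $|\psi(x)|\le C\theta\gamma\min(|x-z|,w)$. A *world* is a realization $g$ of the latent processes. The shift $g\mapsto g+u\psi$ adds $\psi$ to the target. By (8) and Lemma 10(a), its Cameron–Martin norm is at most $C\theta$.

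Fix a policy and numbers $\varrho>0$ and $\Delta\le\Delta_0$. Put $V'=V\Delta/(8\Delta_0)$, and define
$$F_z(g)=\mathbb P(R\ge V'\mid g)\cdot\mathbf 1\{\text{all maximizers of the target lie in }B(z,\varrho)\}.$$
If $z$ ranges over a grid with spacing at least $c\varrho$, then
$$\sum_z\mathbb EF_z(g)\le C\,\mathbb P(R\ge V').\tag{10}$$

**Lemma 12 (Two worlds).** *Let $L^{-C_1}\le\eta\le1$ and $r_0L^{-C_1}\le\varrho\le r_0$, and let $C_2$ be large in terms of $C_1$. Write $\operatorname{gap}$ and $\operatorname{gap}'$ for the gap functions of the worlds $g$ and $g+u\psi$. Suppose that*

*(i) $\operatorname{gap}(x)\ge\frac\eta2|x-z|^{\bar\nu}$ whenever $|x-z|\ge\varrho$;*

*(ii) $\operatorname{gap}(x)+\operatorname{gap}'(x)\ge\Delta$ for all $x$.*

*Then $F_z(g)+F_z(g+u\psi)\ge3/4$. Without (9), the bound holds after subtracting the probability, in world $g$, of a simulator query in the support of $\psi$.*

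*Proof.* For $s\ge\varrho$, the ratio $\gamma\min(s,w)/s^{\bar\nu}$ is largest at $s=\varrho$ or $s=w$. At both points it is at most $CL^{C_1}$. By (i) and the choice of $\theta$, all maximizers in both worlds therefore lie in $B(z,\varrho)$.

Let $n=\lceil V/(4\Delta_0)\rceil$ and $W=n\Delta/2$. Then $n\le\min(V/\Delta_0,\Lambda/2)$ and $V'\le W\le V$. Charge $\lambda_\ell$ for each simulator query, and charge the first world's $\operatorname{gap}(x)$ for each target query. Stop the policy after $n$ target queries, or just before the total charge would reach $W$.

Let $H$ be the event that the stopped policy makes $n$ target queries. In the first world, $R<W$ implies $H$, since then $N>\Lambda-W\ge n$. In the second world, $H$ implies $R\ge n\Delta-W=W$, by (ii). It remains to show that the two stopped transcripts are within total variation $1/4$.

By the chain rule, we bound their Kullback–Leibler divergence query by query.

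- By (9), a simulator query contributes at most $C\theta^2\lambda_\ell/V$. A deterministic simulator is identical in the two worlds.
- A target query in $B(z,\varrho)$ contributes at most $C\theta^2\Delta_0^2$. There are at most $V/\Delta_0$ of these, and $V\Delta_0\le1$.
- A target query at distance $s\ge\varrho$ from $z$ contributes at most $C\theta^2\gamma^2w^{2-\bar\nu}s^{\bar\nu}$. By (8) and (i), this is at most $C\theta^2\operatorname{gap}(x)/(\eta V)$.

The total is at most $C\theta^2/\eta\le1/8$, and Pinsker's inequality applies. For the last assertion, also stop just before any simulator query in the support of $\psi$. Simulator queries then contribute nothing. ∎

**Proof of Proposition 3(a).** Here $\gamma=r_0^{\bar\nu-1}$. Take $\varrho=r_0/100$, $\eta=L^{-2}$, and a grid with spacing in $[\varrho/20,\varrho/10]$. With probability $1-o(1)$, both (R2) and (3) hold for $f$. In that case let $z$ be the grid point nearest $x^*$, and tilt along the first coordinate vector $\mathbf e$. Condition (i) follows from (3).

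Put $s=r_0(\theta/(2L^2))^{1/(\bar\nu-1)}$ and $\Delta=\theta\gamma s/2$. Then $s\le\varrho$ and $L^{-C}\Delta_0\le\Delta\le\theta\Delta_0$. Outside $B(z,\varrho)$, condition (ii) follows from (i). Inside it, compare $x$ with $x-s\mathbf e$ in the first world and with $x+s\mathbf e$ in the second. By (R2),
$$\operatorname{gap}(x)+\operatorname{gap}'(x)\ge\theta\gamma s-L^2s^{\bar\nu}=\Delta.$$

Writing $\psi_z$ for the tilt centered at $z$, Lemma 12, Lemma 10(b) and (10) give
$$\tfrac34-o(1)\le\sum_z\mathbb E\big[F_z(g)+F_z(g+u\psi_z)\big]\le C\,\mathbb P(R\ge V')+o(1).\tag{11}$$
Since $V'\ge L^{-C}V$, this proves (a). ∎

For part (b) we need near-ties to occur close to every prescribed scale.

**Lemma 13 (Near-ties occur).** *Let $\nu<2$ and $\Lambda^{-1/\nu}\le r_0\le1$. There is $r\in[r_0L^{-C},r_0/100]$ such that, with probability at least $L^{-C}$, some $y$ satisfies $r\le|y-x^*|\le2r$ and $\operatorname{gap}(y)\le r^\nu/L$.*

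*Proof.* Let $\tau$ be a dyadic number, chosen below, that is smaller than $r_0$ by a power of $L$. Split $f=f_0+v$, where $f_0$ has the frequencies $|k|\le1/\tau$. Let $v'$ be an independent copy of $v$. Each process
$$f^\vartheta=f_0+v\cos\vartheta+v'\sin\vartheta$$
has the law of $f$. Let $x_\vartheta$ be its maximizer.

Summing the block bounds of Lemma 9 gives two estimates, valid outside probability $C\Lambda^{-10}$. Second differences of $f_0$ at step $h$ are at most $C\sqrt L\tau^{\nu-2}h^2$. Increments of $v$ and $v'$ over a distance $t\ge h_0$ are at most
$$L^2\tau^\nu\min(1,t/\tau)^{\min(\nu,1)}.\tag{12}$$

*Resampling moves the maximizer.* Put $\tau_1=\tau L^{-1/(2-\nu)}$, $\tau_2=\tau_1L^{-3/\nu}$ and $z=x_{\pi/2}$. Let $z'$ be whichever of $z\pm\tau_1\mathbf e$ has the larger value of $f_0$. Then $f_0(z')-f_0(z)\ge-C\tau_1^\nu/\sqrt L$.

The points $z,z'$ are independent of $v$. Given these points, $v(z')-v(z)$ is a centered Gaussian, and the frequencies of order $1/\tau_1$ give it standard deviation at least $c\tau_1^\nu$. With probability at least $2/5$, therefore, $z$ has gap at least $c\tau_1^\nu$ under $f$. By (2), $|x_0-x_{\pi/2}|>\tau_2$ with probability at least $1/3$.

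*A moving maximizer produces a near-tie.* Divide $[0,\pi/2]$ into $M$ equal steps. On the preceding event, some step $\vartheta\to\vartheta'$ moves the maximizer by a distance $t\ge\tau_2/M$. The gap of $x_{\vartheta'}$ under $f^\vartheta$ is at most the increment of $f^\vartheta-f^{\vartheta'}$ between the two maximizers. This is at most $\pi/M$ times (12), and hence at most
$$\frac{\pi L^2}{M}\Big(\frac{M\tau}{\tau_2}\Big)^{\max(\nu-1,0)}\min(t,\tau)^\nu.$$
Since $\nu<2$, we can choose $M\le L^C$, independently of $\tau$, so that this is at most $\min(t,\tau)^\nu/L^2$.

Each $f^\vartheta$ has the law of $f$. So with probability at least $1/(4M)$, $f$ has a point with such a gap at some distance $t\ge\tau_2/M$ from $x^*$. By Lemma 11(b), we can choose $\tau\ge r_0L^{-C}$ so that $\operatorname{diam}S(\tau^\nu)\ge r_0/100$ has probability at most $1/(8M)$. Pigeonholing over the $O(L)$ dyadic ranges of $t$ completes the proof. ∎

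**Proof of Proposition 3(b).** Take $r$ from Lemma 13. Choose $\eta=L^{-C}$ so small that the conclusion of that lemma and (3) hold together on an event $E$ of probability at least $L^{-C}$. Set $\varrho=3r$, $t_0=r^\nu/L$ and $\Delta=\theta\gamma r/6$. Choose $C_2$ large enough that also $2\Delta\le\eta(r/20)^\nu$.

On $E$, let $z,z'$ be the points nearest $x^*,y$ in a fixed grid with spacing in $[r/200,r/100]$. Each $z$ has at most $C$ possible partners $z'$. Put $B=B(z,r/10)$ and $B'=B(z',r/10)$. Tilt at $z$ in a signed coordinate direction in which $z'-z$ is at least $0.98r$. Then
$$\min_{B'}\psi-\max_B\psi\ge3\Delta.\tag{13}$$

Let $\phi$ be a scaled bump with values in $[0,1]$, supported in $B'$ and equal to one on $B(z',r/100)$. For $t\in[0,t_0]$, form a world $g^t$ with target $f+t\phi$ by shifting one latent process of smoothness $\nu$. This shift has Cameron–Martin norm at most $C/L$.

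The function
$$t\mapsto f(x^*)-\max_{B'}(f+t\phi)$$
is $1$-Lipschitz. It is at least $2\Delta$ at $t=0$, by (3), and at most $0$ at $t=t_0$, since $\phi(y)=1$. It therefore lies in $[\Delta,2\Delta]$ for a set of $t$ of measure at least $\Delta$.

For such $t$, the world $g^t$ satisfies (i) and has gap at least $\Delta$ outside $B$. By (13), the tilted world has gap at least $\Delta$ inside $B$. Thus (ii) holds as well. Integrating Lemma 12 over $t$, and using Lemma 10(b) and (10),
$$\tfrac34\Delta\,\mathbb P(E)\le\sum_{z,z'}\int_0^{t_0}\mathbb E\big[F_z(g^t)+F_z(g^t+u\psi)\big]\,dt\le Ct_0\big(\mathbb P(R\ge V')+e^{-cL^2}\big).$$
In each summand, $\phi$ and $\psi$ are deterministic functions of $(z,z')$. Finally, $V'\ge L^{-C}V$ and $\Delta/t_0\ge L^{-C}\Delta_0/r_0^\nu$. The term $e^{-cL^2}$ is negligible because $\Delta_0\ge1/\Lambda$. ∎

### A.4 Proofs of Theorem 4 and Corollary 5

We always have $R\le\Lambda(1+2\|f\|_\infty)$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes $o(1)$ to expected regret.

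**Proof of Theorem 4.** Let $C_0$ be at least the exponents in Proposition 3. If $V=\sqrt\Lambda$, line 4 is never entered and Proposition 2 gives every claim. So assume $V=L^{C_0}U$.

(a) By Proposition 3(b), every $V$-hard pair has $\Delta/r^\nu\le L^C\delta$. There are $O(L^2)$ dyadic pairs at which the algorithm could stall. Proposition 2 now gives the result.

(b) By Proposition 3(a), the pair $(V/\Lambda,\sqrt{V/\Lambda})$ is not $V$-hard. Hence
$$\Sigma(w,V)<w^2V/\Lambda\qquad\text{for all }w\in[\sqrt{V/\Lambda},1].\tag{14}$$
This range contains every scale tested in line 4. A stall at $(\Delta,r)$ therefore requires $\Delta^2/r^2<V/\Lambda$. By Proposition 2, each pair contributes at most $L^C\Lambda\Delta^2/r^2\le L^CV$ to the expected regret.

It remains to give a simulate-first policy. If $V\ge\sqrt\Lambda/2$, use Pilot-Sim($\sqrt\Lambda$), which never simulates. Otherwise, (14) and (5) give $\Sigma_0\le2\Sigma(w,V)$ at every scale in that range. We may then take $c_m(w)=0$ throughout, skip lines 2–3, and start line 4 at $\Delta=1$. Inequality (6) still holds, and so do items 1–3 of Proposition 2. The same expectation bound follows from (14). ∎

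**Proof of Corollary 5.** For $\nu\ge2$, apply Theorem 4(b) with $U=C(1+R^*)$, using Markov's inequality.

For $\nu<2$, put $V_i=\Lambda^{i/(2K+2)}$ for $i=1,\dots,K+1$. Run lines 1–4 afresh with $V_1,V_2,\dots$ until a run does not stall, and then commit. The last run cannot stall and does not simulate, so there are at most $K$ blocks.

By Proposition 3(b) and Markov's inequality, each $V_i$-hard pair has $\Delta/r^\nu\le L^CR^*/V_i$. So run $i$ stalls with probability at most $L^CR^*/V_i+\Lambda^{-5}$. The expected regret is at most
$$L^C\Big(V_1+R^*\sum_{i\le K}V_{i+1}/V_i\Big),$$
which gives the claim. ∎

### A.5 Proof of Theorem 7

The latent processes are $f$ and $b$, and
$$\Sigma(w,V)^{-1}=w^{-2\nu}+w^{-2\mu}+Vw^{-\nu}.$$
Put $q=(2\mu-\nu)/(\mu-1)$, so that $\rho=(\nu-1)/(\nu-1+\nu/q)$. We will use
$$\nu(\mu-1)-(\nu-1)(2\mu-\nu)=(2-\nu)(\mu-\nu)>0,\tag{15}$$
which also shows that $\rho<1/2$.

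**Upper bound for Pilot-Sim.** For every $w$,
$$\Sigma(w,V)/w^2\le\min(w^{2\mu-2},w^{\nu-2}/V)\le V^{-2/q}.$$
A hard pair thus has $\Delta/r\le V^{-1/q}$ and $\Delta\ge V/\Lambda$. Therefore
$$\Delta/r^\nu=(\Delta/r)^\nu\Delta^{1-\nu}\le(\Lambda^\rho/V)^{\nu-1+\nu/q}.$$
By Proposition 2, Pilot-Sim($V$) has regret at most $L^CV$ with probability $1-o(1)$ whenever $V/\Lambda^\rho$ exceeds a large enough power of $L$.

**Lower bound for all policies.** Set $V=w^{\nu-2\mu}$, $r^{\nu-1}=w^{\mu-1}/2$ and $\Delta=r^\nu$. Then $r\le w$, and
$$\Sigma(w,V)\ge w^{2\mu}/3\ge(\Delta w/r)^2.$$
Also $\Delta\le1/V$, by (15). Choose $w$ so that $V=\Lambda\Delta$, which makes $V$ a constant multiple of $\Lambda^\rho$. The pair is $V$-hard, and Proposition 3(a) applies.

**Lower bound for simulate-first policies.** Take
$$r_0=\min\{\Lambda^{-1/(2\nu)},\,(\Lambda L^{2d+1})^{-1/(\nu+D)}\},\qquad w=r_0,\qquad\Delta_0=r_0^\nu,\qquad V=\Lambda\Delta_0.$$
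Then $\Delta_0\le1/V$. Let $u=(1,0)$, so that the tilt changes $f$ and leaves $b$ fixed. Condition (8) holds, although (9) does not.

We may assume that the policy makes at most $V/\lambda$ simulator queries, since more would already force $R>V$. Because it simulates first, the locations of these queries depend only on $f_1$ and on its internal randomness.

The residual $f-\mathbb E[f\mid f_1]$ is stationary and independent of $f_1$, and all Fourier coefficients of its covariance are positive. So for each simulator query point $y$, the conditional density of $\nabla f(y)$ is bounded by $C$.

If $|y-x^*|\le r_0$, then (R3) and $\nabla f(x^*)=0$ give $|\nabla f(y)|\le L^2r_0^{\nu-1}$. The probability that any simulator query lies within $r_0$ of $x^*$ is therefore at most
$$C(V/\lambda)L^{2d}r_0^D+\Lambda^{-10}=o(1).$$

In the proof of Proposition 3(a), the support of the tilt lies within $r_0$ of $x^*$. By the last assertion of Lemma 12, inequality (11) still holds. Thus $R\ge L^{-C}\Lambda^{\min\{1/2,\,D/(D+\nu)\}}$ with probability at least $c$. Together with the bound for all policies, this gives the lower bound $\rho_{\rm sf}$.

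**Upper bound for simulate-first policies.** If $\rho_{\rm sf}=1/2$, use Pilot-Sim($\sqrt\Lambda$). Otherwise put $V=L^C\Lambda^{\rho_{\rm sf}}$ and $r=(V/\Lambda)^{1/\nu}$, so that $r^{-D}\le V$. We will tabulate in advance every simulator value that Pilot-Sim($V$) needs.

Work on $\mathcal G$ and assume (3) with $\eta=L^{-2}$. Together these have probability $1-o(1)$. By (7), line 4 measures only $w$-cells that have $w\ge r/2$ and lie within $L^Cw$ of $x^*$. It therefore suffices to find, from the simulator alone, a list of $L^Cr^{-D}$ points of which one is within $L^Cr$ of $x^*$. We then query the $L^C$ relevant stencils around each listed point.

To build the list, fix a slope $\zeta$, a starting point $z$ and a starting scale $w=w_0$. Repeat the following step while $w\ge r$. Query a grid of spacing $w$ in $B(z,2Mw)\subset\mathbb R^d$, move $z$ to the grid point that maximizes
$$\Psi(y)=f_1(y)-\zeta\cdot y,$$
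and halve $w$. At the end, add $z$ to the list. Do this for every $\zeta$ in an $r^{\nu-1}$-net of $[-L,L]^d$ and every starting point in a $w_0$-net of $\mathcal X$. We will take $M$ and $1/w_0$ to be powers of $L$, so the total number of queries is at most $L^Cr^{-D}$.

Consider a run with $|\zeta-\nabla b(x^*)|\le r^{\nu-1}$ that starts within $w_0$ of $x^*$. We show that $|z-x^*|\le Mw$ throughout. By (R3), for $|y-x^*|\le t$ and $t\ge r$,
$$|\Psi(y)-\Psi(x^*)+\operatorname{gap}(y)|\le d\,r^{\nu-1}t+d\,L^2t^{\min(\mu,2)}.$$
With (2), this shows that a grid point within $w$ of $x^*$ has $\Psi(y)-\Psi(x^*)\ge-CL^2w^\nu$.

Choose $M$ to be a large power of $L$, and then choose $1/w_0$ to be a larger one. Since $1<\nu<\min(\mu,2)$, the same display and (3) show that any point at distance $t\in(Mw/2,3Mw]$ from $x^*$ has
$$\Psi(y)-\Psi(x^*)\le-\tfrac12L^{-2}t^\nu<-CL^2w^\nu.$$
So the new point is within $Mw/2$ of $x^*$, which completes the induction. The listed point is within $Mr$ of $x^*$.

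After building the table, run Pilot-Sim($V$) and read its simulator values from the table. If a value is missing, commit to an arbitrary point. This policy is simulate-first, and its regret is at most $L^CV$ with probability $1-o(1)$. ∎

### A.6 Proof of Theorem 8

**The prior.** Let $k=\lceil\sqrt{L/(K\log L)}\,\rceil$, $H=2k(2K+1)$ and $\varepsilon=L^{-5}$. Then $k\to\infty$ and $\varepsilon^{-H}=\Lambda^{o(1)}$.

Take a rooted tree of depth $H$. Internal nodes of even depth have $\lceil\Lambda^2\rceil$ children, and those of odd depth have $\lceil\Lambda^{4/k}\rceil$ children. Give each non-root node $v$ an independent standard Gaussian $\xi_v$. The domain is the set of leaves. If $x_j$ is the depth-$j$ ancestor of the leaf $x$, set
$$f(x)=\sum_{j=1}^H\varepsilon^j\xi_{x_j},\qquad f_1(x)=\sum_{j\text{ odd}}\varepsilon^j\xi_{x_j}.$$

Let $v_0$ be the root, and let $v_j$ be the child of $v_{j-1}$ with the largest variable. With probability $1-o(1)$, all variables are at most $L$ in absolute value. By (4), with probability $1-o(1)$ each $v_j$ also exceeds its siblings by at least $L^{-3}$.

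On these events, every leaf below $v_j$ exceeds every leaf below a sibling of $v_j$ by at least $\varepsilon^{j+1}$ in $f$. The same holds in $f_1$ when $j$ is odd. In particular, $v_H$ is optimal, and every other leaf has gap at least $\varepsilon^{H+1}$.

**An alternating policy.** Given $v_{j-1}$, choose one leaf below each of its children. If $j$ is odd, simulate these leaves, at total cost at most $2$. If $j$ is even, query the target $\lceil L^2\varepsilon^{-2H-2}\rceil$ times at each. Take the child with the best empirical mean. With probability $1-o(1)$, this finds $v_H$ at total cost $\Lambda^{o(1)}$. Committing to $v_H$ proves item 1.

**Few blocks.** Call a node *touched* if some queried leaf lies at or below it. We claim that if $v_j$ is untouched at the start of a run of simulator queries, or of a run of target queries, then $v_{j+2k}$ is touched during that run with conditional probability at most $1/\Lambda$.

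For a fixed node $v$, the event that $v_j=v$ and $v$ is untouched does not depend on the variables strictly below $v$. Given this event, those variables are still independent standard Gaussians, independent of the history.

A run of simulator queries has length at most $\Lambda^3$, and it does not depend on the even-depth variables below $v$. A given leaf lies below $v_{j+2k}$ only if $k$ of its even-depth ancestors below $v$ each beat their siblings. This has probability at most $\Lambda^{-4}$, and a union bound proves the claim in this case.

For a run of target queries, let $i\in\{j+1,j+2\}$ be odd. Condition on all variables except those of the children of $v_{i-1}$. The run touches at most $\Lambda$ of these $\lceil\Lambda^2\rceil$ children. List the children in the order in which they are touched, followed by the untouched ones. Their variables are i.i.d. in this order, so the largest is among the touched ones with probability at most $1/\Lambda$. This proves the claim.

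A policy with at most $K$ simulation blocks has at most $2K+1$ runs. With probability at least $1-(2K+1)/\Lambda$, it therefore never touches $v_H$. Every unit of its budget then incurs regret at least $\varepsilon^{H+1}$, so $R\ge\Lambda^{1-o(1)}$ with probability $1-o(1)$. ∎
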